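# PivotAUC: From Robust Comparisons to Robust Scores Against Two AUC Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

AUC is an average over positive–negative pairs, so it can be attacked in two ways. A *joint* adversary perturbs each example once, whereas a *pairwise* adversary perturbs every pair afresh. The two are equally strong against a scoring function, but not against a model that compares two inputs directly. We ask whether such a comparator can be turned into an equally robust score, and show that the answer depends sharply on the adversary. Under the pairwise adversary, a random search tree on $k$ negative examples loses at most $2/(k+2)$ in expected adversarial AUC. This holds for all perturbation sets and uses no tail-class example. Under the joint adversary, a comparator with adversarial AUC $0.99$ can leave every learner at $0.51$. At fixed accuracy, conversion then takes $\Theta(\log N)$ examples for perturbation sets of size $N$, and $\widetilde\Theta(D)$ examples for Lipschitz comparators under $\ell_\infty$ attacks in dimension $D$. As an application, adversarial AUC is agnostically learnable at the optimal rate $\sqrt{d/n}$ under arbitrary perturbations, where $d$ is the VC dimension of the comparisons made by the class.

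## 1. Introduction

On long-tail data, AUC is usually preferred to accuracy (ACC) because it does not depend on class proportions. Hou et al. (2022) extended adversarial training (Madry et al., 2018) to this metric. Their method, AdAUC, starts from a distinction between two problems. The maximum over perturbations can be taken outside the sum over pairs or inside it. We call these the joint and the pairwise adversary. AdAUC is built for the joint one.

For a score and a monotone loss, the distinction disappears: both adversaries push every positive down and every negative up (cf. Yang et al., 2023). It becomes real for a *comparator*, a model that takes two inputs and says which should rank higher. Comparators are what ACC-based training produces when it is run on pairs. They need not be transitive, so they have no ROC curve until they are converted into a score. Without an adversary, QuickSort ranks a test set from a comparator with no expected loss (Ailon & Mohri, 2008). This leads to our question:

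*Can a robust comparator be turned into an equally robust score, and does it matter which adversary it resists?*

The obstacle is that AUC says nothing about comparisons within a class. An attacker who sees QuickSort's pivots can therefore look for perturbations that fool those particular pivots. Our contributions are as follows.

First, we give a lossless conversion for the pairwise adversary. Its pivots are entire perturbation sets. Its error after $k$ pivots is $2/(k+2)$, whatever the dimension, radius or model size.

Second, we prove that no such guarantee exists for the joint adversary. We determine the number of examples that conversion needs in terms of the size of the perturbation sets, and nearly determine it for $\ell_\infty$ balls.

Finally, we deduce that any robust classifier of pairs yields a score whose adversarial AUC matches its robust accuracy. Combined with recent work on classification, this gives the optimal sample complexity of adversarial AUC maximization.

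## 2. Related Work

### 2.1. AUC Optimization

Ranking from a learned comparator goes back to Cohen et al. (1999). Balcan et al. (2007) lose a factor of two in AUC regret. Ailon & Mohri (2008) remove this factor, using the QuickSort analysis of Ailon et al. (2005). Theirs is the closest result to our Thm. 1, and we borrow its idea of exchanging the pivot with another example. These reductions order a given set of unperturbed points. Ours outputs a score on the whole space, which is then exposed to the attacker.

A second antecedent comes from scheduling. Ambühl & Mastrolilli (2009) show, also by pivoting, that transitivity can be dropped from a formulation of single-machine scheduling with precedence constraints. For a binary comparator on a finite space, the bare existence of an equally robust score can be derived from their theorem. It does not give a sample bound.

### 2.2. Adversarial Training

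Following AdAUC, Yang et al. (2023) show that score-based perturbations suffice and give a generalization bound for AUC-oriented adversarial training. Dai et al. (2023) study distributional shifts. All these works concern scores.

For classification, Montasser et al. (2019) prove that VC classes are robustly learnable, though in general only improperly. Montasser (2026) and Hanneke & Shaeiri (2026) obtain bounds linear in the VC dimension. We use the latter result as a black box. To our knowledge, no corresponding guarantee was known for AUC.

Our second algorithm draws on two known ideas: exponential weights over a finite perturbation set (Feige et al., 2015), and correcting a predictor along functions that correlate with its residual (Hébert-Johnson et al., 2018).

## 3. Preliminaries

### 3.1. Comparators and the Two Adversaries

Each $x\in X$ has a nonempty perturbation set $U(x)\subseteq X$, such as an $\ell_\infty$ ball. Positive (tail) examples have law $P$ and negative (head) examples have law $Q$. Throughout, $a\sim P$ and $b,b'\sim Q$ are independent. We assume that all functions below are measurable, which is automatic for countable $X$.

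**Definition 1.** A *comparator* is a map $c:X^2\to[0,1]$ with $c(u,v)+c(v,u)\le1$. It is *binary* if it takes values in $\{0,1\}$. Its two adversarial AUCs are

$$A_{\rm pair}(c)=\mathbb E\inf_{u\in U(a),\,v\in U(b)}c(u,v),\qquad A_{\rm joint}(c)=\inf_{T_+,T_-}\mathbb E\,c(T_+(a),T_-(b)).$$

Here $T_\pm$ range over maps with $T_\pm(x)\in U(x)$, which may be randomized independently. Clearly $A_{\rm pair}\le A_{\rm joint}$.

### 3.2. Scores and the Conversion Problem

A *score* is a map $h:X\to\mathbb R$. A *randomized* score draws fresh coins at each call, and the attacker knows everything except these coins. Set

$$c_h(u,v)=\Pr[h(u)>h(v)]+\tfrac12\Pr[h(u)=h(v)],\qquad \mathsf{AUC}(h)=A_{\rm pair}(c_h).$$

We write $\mathsf{AUC}^>(h)\le\mathsf{AUC}(h)$ for the strict version, in which ties earn nothing. For a deterministic score whose extrema on each $U(x)$ are attained, a single attack is optimal for all pairs, so $A_{\rm joint}(c_h)=\mathsf{AUC}(h)$.

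A *conversion* is an algorithm that knows $c$ and $U$, receives i.i.d. examples from the unknown $P$ and $Q$, and outputs a score.

## 4. Methodology

All proofs are given in the Appendix.

### 4.1. Reformulation of the Problem

We first connect comparators with accuracy. The *pair problem* draws the labeled example $((a,b),1)$ or $((b,a),0)$ with equal probability, and the adversary perturbs both coordinates. Let $R(f)$ be the robust error of a classifier $f:X^2\to\{0,1\}$ on this problem.

**Proposition 1.** *The comparator $c^f(u,v)=\frac12(f(u,v)+1-f(v,u))$ has $A_{\rm pair}(c^f)\ge1-R(f)$. For a deterministic score $h$, the classifier $f_h(u,v)=\mathbb I[h(u)>h(v)]$ has $R(f_h)=1-\mathsf{AUC}(h)$.*

To go from a comparator back to a score, we test a point against all perturbations of a pivot $b$. Define

$$\phi_b(u)=\inf_{v\in U(b)}c(u,v),\qquad \underline g(a,b)=\inf_{u\in U(a)}\phi_b(u),\qquad \overline g(b',b)=\sup_{u\in U(b')}\phi_b(u).$$

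Thus $A_{\rm pair}(c)=\mathbb E\,\underline g(a,b)$. These tests remain antisymmetric under attack.

**Lemma 1.** *For all $b,b'$, we have $\overline g(b,b')+\overline g(b',b)\le1$.*

### 4.2. Training Strategy

**Pairwise adversary.** Alg. 1 grows a binary tree whose internal nodes are labeled by negative examples.

> **Algorithm 1: PivotAUC**
>
> **Input:** comparator $c$; negative examples $b_1,\dots,b_k$.
>
> 1. Start with a tree consisting of one leaf.
> 2. For $t=1,\dots,k$: walk down from the root, going right at a node labeled $b$ with probability $\overline g(b_t,b)$. Turn the leaf reached into a node labeled $b_t$ with two new leaves.
> 3. Number the leaves increasingly from left to right.
>
> **Return** the score $h$ that walks $u$ down the tree, going right at a node labeled $b$ with probability $\phi_b(u)$, and reports the number of the leaf.

If $c$ is binary, all these probabilities are $0$ or $1$, and $h$ is an ordinary deterministic score.

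**Joint adversary.** Here $\phi_b$ can be useless, since a jointly robust comparator may fail on some perturbation of every pair. Suppose $|U(x)|\le N$ for all $x$, where $N\ge2$. For a width $w>0$ and a function $f:X\to\mathbb R$, define

$$\kappa(s)=\max\{-1,\min\{1,s/w\}\},\qquad \Delta_f(u,v)=c(u,v)-c(v,u)-\kappa(f(u)-f(v)).$$

Alg. 2 repeatedly attacks the current $f$ and corrects it by its disagreement $\Delta_f$ with the comparator.

> **Algorithm 2: Conversion Under Joint Attacks**
>
> **Input:** comparator $c$; size bound $N$; number of steps $n$.
>
> 1. Set $w=(\ln N/n)^{1/4}$, $\beta=nw^2$, $\alpha=1/(2nw)$ and $f_0=0$.
> 2. For $t=0,\dots,n-1$:
>    - draw $y\in\{\pm1\}$ uniformly, and a fresh example $x$ of class $y$;
>    - draw $v\in U(x)$ with probability proportional to $e^{-\beta yf_t(v)}$;
>    - set $f_{t+1}=f_t+\alpha\,\Delta_{f_t}(\cdot,v)$.
> 3. Draw $t\in\{0,\dots,n-1\}$ and $\xi\in[0,1)$ uniformly, and fix them.
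>
> **Return** the deterministic score $h=\lfloor f_t/w+\xi\rfloor$.

### 4.3. Convergence Analysis

Expectations below are over training. The attacker always sees the trained score.

**Theorem 1.** *For all $U,P,Q$ and every comparator $c$, Alg. 1 satisfies*

$$\mathbb E\,\mathsf{AUC}^>(h)\ge A_{\rm pair}(c)-\frac2{k+2}.$$

*Conversely, for every $k\ge1$ there are $U$ and a binary $c$ with the following property. Any conversion that uses $k$ examples per class and outputs a deterministic score has $\mathbb E\,\mathsf{AUC}^>(h)\le A_{\rm pair}(c)-1/(24k)$ for some $P,Q$.*

**Remark 1.** Against the pairwise adversary, intransitivity therefore buys no robustness. Moreover, 200 head-class examples recover the AUC of any comparator to within $0.01$ in expectation. All the scarce tail examples can be spent on training the comparator.

**Theorem 2.** *If $|U(x)|\le N$ for all $x$, then for all $P,Q$ and every comparator $c$, Alg. 2 satisfies*

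$$\mathbb E\,\mathsf{AUC}(h)\ge A_{\rm joint}(c)-7\left(\frac{\ln N}{n}\right)^{1/4}.$$

This also derandomizes Alg. 1 for non-binary comparators, and extends to continuous attacks.

**Corollary 1.** *Let $0<\eta\le1/2$. A deterministic score can be obtained with either of the following guarantees.*

*(a) For arbitrary $U$, we have $\mathbb E\,\mathsf{AUC}(h)\ge A_{\rm pair}(c)-\eta$ from $O(\eta^{-5}\ln(1/\eta))$ examples.*

*(b) Suppose $X\subseteq\mathbb R^D$, the sets $U(x)$ are $\ell_\infty$ balls in $X$ of radius $\epsilon$, and $c$ is $L$-Lipschitz in each argument for $\ell_\infty$. Then $\mathbb E\,\mathsf{AUC}(h)\ge A_{\rm joint}(c)-\eta$ from $O(D\eta^{-4}\ln(2+L\epsilon/\eta))$ examples.*

The dependence on $N$ and $D$ cannot be removed, even if we only want to beat random guessing.

**Theorem 3.** *Let $0<\eta\le1/2$ and $n\ge1$. There are $X$, $U$, a comparator $c$ and a finite family of pairs $(P,Q)$ such that:*

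- *$A_{\rm joint}(c)\ge1-\eta$ for every member of the family;*
- *every conversion using $n$ examples per class has $\mathbb E\,\mathsf{AUC}(h)\le\frac12+\eta$ for some member, even if it outputs a randomized score.*

*One can arrange either of the following:*

*(a) $|U(x)|\le(13/\eta^3)^{4n}$ for all $x$;*

*(b) $X\subseteq\mathbb R^D$ with $D=O_\eta(n\ln(2n))$, the sets $U(x)$ are $\ell_\infty$ balls in $X$ of radius at most $\sqrt D$, and $c$ is $1$-Lipschitz in each argument.*

**Remark 2.** Fix any permitted loss in $(0,1/2)$. Under the pairwise adversary, $O(1)$ examples suffice for conversion. Under the joint adversary, the worst case is $\Theta(\log N)$. For $\ell_\infty$ balls with $L\epsilon\le\sqrt D$, it lies between $\Omega(D/\log D)$ and $O(D\log D)$. A perfectly robust score exists in the instances of Thm. 3, so the obstacle is statistical.

## 5. Sample Complexity of Adversarial AUC

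Let $\mathcal H$ be a class of deterministic scores. Let $d\ge1$ bound the VC dimension of its comparisons $\{f_h:h\in\mathcal H\}$. For linear scores on $\mathbb R^D$, one can take $d=D$.

**Theorem 4.** *There is a universal constant $C$ such that, for every $\mathcal H$ and $U$, there are learners that use $n$ positive and $2n$ negative examples and satisfy the following for all $P,Q$.*

*(a) With $R^*=1-\sup_{h\in\mathcal H}\mathsf{AUC}(h)$, the first learner outputs a randomized score with*

$$\mathbb E\,\mathsf{AUC}(\hat h)\ge\sup_{h\in\mathcal H}\mathsf{AUC}(h)-C\left(\sqrt{\frac{R^*d}{n}}+\frac dn\right).$$

*(b) The second learner outputs a deterministic score with*

$$\mathbb E\,\mathsf{AUC}^>(\hat h)\ge\sup_{h\in\mathcal H}\mathsf{AUC}^>(h)-C\sqrt{\frac dn}\,\ln(2n).$$

*For $n\ge d$, the worst-case rate $\sqrt{d/n}$ in (a) cannot be improved, even if there is no adversary and $Q$ is known.*

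**Remark 3.** In the worst case over classes, adversarial AUC thus needs no more tail examples than clean AUC, up to a constant. The learned score need not belong to $\mathcal H$.

## 6. Conclusion

We have shown that the two AUC adversaries differ in whether robustness passes from comparisons to scores. Pairwise robustness passes at a cost independent of the attack. Joint robustness can require a number of examples nearly linear in the dimension. In particular, ACC-based adversarial training does deliver adversarial AUC, provided it is run on pairs and each pair is attacked separately.

Our results are statistical, and we report no experiments. Alg. 1 assumes exact access to $\phi_b$ and to the max–min value $\overline g$, and Alg. 2 assumes exact sampling of its attack. We do not know whether the exponent $1/4$ in Thm. 2 or the logarithm in Thm. 4(b) can be improved.

## Appendix A. Proofs of Main Results

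### A.1. Proof of Proposition 1 and Lemma 1

Given $a,b$, let $I_1$ indicate that $f=1$ on $U(a)\times U(b)$, and let $I_0$ indicate that $f=0$ on $U(b)\times U(a)$. Then

$$1-R(f)=\tfrac12\mathbb E(I_1+I_0),\qquad \inf_{U(a)\times U(b)}c^f\ge\tfrac12(I_1+I_0).$$

This proves the first claim. For $f=f_h$, the indicator $I_1$ says that $h(u)>h(v)$ on all of $U(a)\times U(b)$, and $I_0$ says that $h(u)\ge h(v)$ there. Hence $\inf c_h=\frac12(I_1+I_0)$, which proves the second claim.

For Lem. 1, take $u\in U(b)$ and $v\in U(b')$. Then

$$\phi_{b'}(u)+\phi_b(v)\le c(u,v)+c(v,u)\le1.$$

Now take suprema over $u$ and $v$. ∎

### A.2. Proof of Theorem 1

Fix a tree. At a node labeled $z$, let a positive example $a$ go right with probability $\underline g(a,z)$, and a negative example $b$ with probability $\overline g(b,z)$. Write $p_\ell(a)$ and $q_\ell(b)$ for their probabilities of reaching leaf $\ell$. Define

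$$V=\mathbb E\sum_{\ell>\ell'}p_\ell(a)q_{\ell'}(b),\qquad W=\mathbb E\sum_\ell p_\ell(a)q_\ell(b)\,\underline g(a,b).$$

For the initial tree, $V=0$ and $W=A_{\rm pair}(c)$.

**Step 1: $\mathsf{AUC}^>(h)\ge V$.** Let $u\in U(a)$. At every node, $\phi_z(u)\ge\underline g(a,z)$. Drive the walks of $u$ and $a$ by the same uniform variables. If they ever part, $u$ goes right and $a$ goes left. So the leaf of $u$ is at least the leaf of $a$. Likewise, the leaf of any $v\in U(b)$ is at most the leaf of $b$. Running the two couplings independently gives

$$\Pr[h(u)>h(v)]\ge\sum_{\ell>\ell'}p_\ell(a)q_{\ell'}(b).$$

The right side does not depend on $u$ or $v$, which proves the claim.

**Step 2: $V+W$ does not decrease in expectation.** Insert a fresh pivot $b'$. It splits leaf $\ell$ with probability $q_\ell(b')$. Put

$$\omega=\sum_\ell p_\ell(a)q_\ell(b)q_\ell(b'),$$

$$g=\underline g(a,b),\qquad g'=\underline g(a,b'),\qquad m=\overline g(b,b'),\qquad m'=\overline g(b',b).$$

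Exchanging $b$ and $b'$ preserves their law and $\omega$. It swaps $g$ with $g'$, and $m$ with $m'$.

The insertion affects only pairs whose walks both reach the split leaf. There $a$ goes right with probability $g'$, and $b$ with probability $m$. The expected changes in $V$ and $W$ are therefore

$$\delta V=\mathbb E[\omega g'(1-m)],\qquad \delta W=-\mathbb E\big[\omega g\big(g'(1-m)+(1-g')m\big)\big].$$

Add them, and exchange $b$ with $b'$ in the second term below:

$$\begin{aligned}\delta V+\delta W&=\mathbb E[\omega g'(1-g)(1-m)]-\mathbb E[\omega g(1-g')m]\\&=\mathbb E[\omega g'(1-g)(1-m-m')].\end{aligned}$$

This is nonnegative by Lem. 1.

**Step 3: $W$ decays.** The same exchange and Lem. 1 give

$$-\delta W\ge\mathbb E[\omega gg'(1-m)]=\mathbb E\Big[\omega gg'\Big(1-\frac{m+m'}2\Big)\Big]\ge\frac12\mathbb E[\omega gg'].$$

By Jensen's inequality,

$$\mathbb E[\omega gg']=\mathbb E_a\sum_\ell p_\ell(a)\Big(\mathbb E_b\,q_\ell(b)\,\underline g(a,b)\Big)^2\ge W^2.$$

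Let $w_t$ be the expectation of $W$ after $t$ insertions. Applying Jensen's inequality again gives $w_{t+1}\le w_t-w_t^2/2$. The map $s\mapsto s-s^2/2$ is increasing on $[0,1]$, and $w_0\le1$. Induction yields $w_t\le2/(t+2)$.

Combining the three steps,

$$\mathbb E\,\mathsf{AUC}^>(h)\ge\mathbb EV\ge A_{\rm pair}(c)-w_k\ge A_{\rm pair}(c)-\frac2{k+2}.$$

**The converse.** Let $r=4k$. On $[r]\times\mathbb Z_3$, let $(i,s)$ beat $(j,t)$ if $i>j$, or if $i=j$ and $s=t+1$. This defines a binary $c$. Add clean examples $a_{i,s}$ and $b_{i,s}$, on which $c$ is zero, with

$$U(a_{i,s})=\{(i,s+1)\}\cup\{(j,t):j>i\},\qquad U(b_{i,s})=\{(i,s)\}.$$

Draw $\theta\in\mathbb Z_3^r$ uniformly. Let $P$ be uniform on the $a_{i,\theta_i}$, and $Q$ on the $b_{j,\theta_j}$.

The comparator is robustly correct on every pair with $i\ge j$. If $i<j$, the two perturbation sets intersect, so no deterministic score is strictly correct. At least $2k$ indices $i$ are absent from the sample. For each of them, $\theta_i$ is still uniform given $h$, and $h(i,\theta_i+1)>h(i,\theta_i)$ fails for at least one of its three values. The expected deficit is thus at least $(2k/3)/r^2=1/(24k)$, and some $\theta$ attains this. ∎

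### A.3. Proof of Theorem 2

We may assume $w\le1/7$, since the claim is trivial otherwise. Then $\ln N/\beta=w^2$ and $\beta\ge1$.

Let $z=(x,y)$ be distributed as in Alg. 2, and put $Y=\mathbb I[y=1]$. For a bounded $f$, draw $u\in U(x)$ with probability proportional to $e^{-\beta yf(u)}$. Let $(z',u')$ be an independent copy of $(z,u)$. Define the hard and soft margins

$$m_f(z)=\min_{v\in U(x)}yf(v),\qquad M_f(z)=-\frac1\beta\ln\Big(\frac1{|U(x)|}\sum_{v\in U(x)}e^{-\beta yf(v)}\Big).$$

The relative entropy of the law of $u$ with respect to the uniform law on $U(x)$ equals $\beta(M_f-\mathbb E[yf(u)\mid z])$, and it is nonnegative. Hence

$$m_f\le\mathbb E[yf(u)\mid z]\le M_f\le m_f+w^2.\tag{1}$$

**Step 1: descent.** Let $\ell(s)=\ln(1+e^{-s})$, $\sigma(s)=1/(1+e^{-s})$ and $\mathcal L(f)=\mathbb E\,\ell(M_f(z))$. Consider a direction $\psi$ with $|\psi|\le2$. At any $f$, the first two derivatives of $M_f$ along $\psi$ are

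$$\mathbb E[y\psi(u)\mid z]\qquad\text{and}\qquad-\beta\operatorname{Var}(\psi(u)\mid z).$$

Since $|\ell'|\le1$ and $\ell''\le1/4$, the second derivative of $\mathcal L$ along $\psi$ is at most $1+4\beta\le5\beta$. Also, $-y\ell'(M_f)=Y-\sigma(yM_f)$. Define

$$\Gamma(f)=\mathbb E\big[\big(Y-\sigma(yM_f(z))\big)\,\Delta_f(u,u')\big].$$

As $|\Delta_f|\le2$, Taylor's theorem gives

$$\mathbb E[\mathcal L(f_{t+1})\mid f_t]\le\mathcal L(f_t)-\alpha\Gamma(f_t)+\tfrac52\beta\alpha^2.$$

Sum over $t$, using $\mathcal L(0)=\ln2$ and $\mathcal L\ge0$:

$$\frac1n\sum_{t<n}\mathbb E\,\Gamma(f_t)\le\frac{\ln2}{\alpha n}+\frac52\beta\alpha\le2.64\,w.\tag{2}$$

**Step 2: $\Gamma$ controls the AUC deficit.** Let $\bar A(f)=\mathbb E_\xi\,\mathsf{AUC}(\lfloor f/w+\xi\rfloor)$. For real $s,t$,

$$\mathbb E_\xi\operatorname{sgn}\big(\lfloor s/w+\xi\rfloor-\lfloor t/w+\xi\rfloor\big)=\kappa(s-t).$$

Therefore

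$$2\bar A(f)-1=\mathbb E\,\kappa\Big(\min_{U(a)}f-\max_{U(b)}f\Big).\tag{3}$$

Split $\Gamma=\Gamma_1-\Gamma_2+\Gamma_3$, where

$$\Gamma_1=\mathbb E[Y\Delta_f],\qquad\Gamma_2=\mathbb E[\sigma(f(u))\Delta_f],\qquad\Gamma_3=\mathbb E\big[(\sigma(f(u))-\sigma(yM_f))\Delta_f\big],$$

and $\Delta_f$ stands for $\Delta_f(u,u')$.

Since $\Delta_f$ is antisymmetric, pairs of positives contribute nothing to $\Gamma_1$. So $\Gamma_1=\frac14\mathbb E[\Delta_f\mid y=1,y'=-1]$. Under this conditioning, $(u,u')$ is produced by a joint attack, and $c(u,u')-c(u',u)$ has mean at least $2A_{\rm joint}(c)-1$. The function $\kappa$ is $1/w$-Lipschitz. By (1) and (3), $\kappa(f(u)-f(u'))$ thus has mean at most $2\bar A(f)-1+2w$. Hence

$$\Gamma_1\ge\tfrac12\big(A_{\rm joint}(c)-\bar A(f)-w\big).$$

Antisymmetry also gives $\Gamma_2=\frac12\mathbb E[(\sigma(f(u))-\sigma(f(u')))\Delta_f]$. The integrand is symmetric in $u,u'$. When $s=f(u)-f(u')\ge0$, it is at most $\frac s4(1-s/w)_+\le w/16$. Thus $\Gamma_2\le w/32$.

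Finally, (1) gives $\mathbb E|yf(u)-M_f|\le2w^2$. Since $\sigma$ is $1/4$-Lipschitz, $|\Gamma_3|\le w^2$.

Putting the three bounds together,

$$A_{\rm joint}(c)-\bar A(f)\le2\Gamma(f)+w+\frac w{16}+2w^2.$$

Average this over $f=f_t$ and apply (2). The expected deficit is at most $(5.28+1+\frac1{16}+\frac27)w\le7w$. ∎

### A.4. Proof of Corollary 1

Alg. 2 uses an example only through its label and its perturbation set. For any map $\Phi$, we may therefore run it on the sets $\Phi(U(x))$, with a comparator on the range of $\Phi$, and compose its output with $\Phi$.

(a) Round $c$ down to multiples of $1/r$, where $r=\lceil3/\eta\rceil$. Run Alg. 1 on the rounded comparator with $k=\lceil6/\eta\rceil$. Its output $h_0$ has $\mathbb E\,A_{\rm joint}(c_{h_0})\ge A_{\rm pair}(c)-2\eta/3$. The comparator $c_{h_0}$ depends on each argument only through $\Phi=(\phi_{b_1},\dots,\phi_{b_k})$, which takes at most $N=(r+1)^k$ values. Apply Thm. 2 to $c_{h_0}$ with $\lceil(21/\eta)^4\ln N\rceil$ fresh examples.

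(b) Partition $X$ by a grid of side $\eta/(4L)$, and let $\Phi$ send each point to a fixed representative of its cell. This changes $c$ by at most $\eta/2$, and $|\Phi(U(x))|\le(2+8L\epsilon/\eta)^D$. Every joint attack on the sets $\Phi(U(x))$ lifts to one on the sets $U(x)$. So the new joint AUC is at least $A_{\rm joint}(c)-\eta/2$. Apply Thm. 2 with error $\eta/2$. ∎

### A.5. Proof of Theorem 3

The idea is that every two examples share a one-time pad that encodes their correct order. A joint attack can destroy only a small fraction of the pads. However, it can destroy all those shared with the training sample.

**Construction.** Fix an integer $m\ge n\lceil8/\eta^3\rceil$, and let $\chi(s)=\max\{-1,\min\{1,2s\}\}$. On $[2m]\times\mathbb R^{2m}$, define the comparator

$$c\big((i,s),(j,t)\big)=\tfrac12\big(1+\operatorname{sgn}(j-i)\,\chi(s_j)\,\chi(t_i)\big).$$

Split $[2m]$ into $m$ groups of two. In each group, independently, give a uniformly random member the label $+1$ and the other $-1$. Write $y_i$ for the label of $i$. For $i<j$, draw an independent uniform sign $s_{ij}$ and set $s_{ji}=y_is_{ij}$. Put $s_{ii}=0$ and $x_i=(i,(s_{ij})_j)$. Let $P$ and $Q$ be uniform on the positive and on the negative $x_i$.

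For positive $i$ and negative $j$, we have $s_{ij}s_{ji}=y_{\min(i,j)}=\operatorname{sgn}(j-i)$, so $c(x_i,x_j)=1$. This value changes only if $\chi(s_{ij})$ or $\chi(s_{ji})$ does. Suppose every perturbation keeps the index and changes at most $K$ of the clipped coordinates. Then a joint attack spoils at most $2mK$ of the $m^2$ pairs, so

$$A_{\rm joint}(c)\ge1-2K/m.\tag{4}$$

Under such perturbations, the score $(i,s)\mapsto y_i$ is perfectly robust.

**The attack on the learner.** Generate the training sample by drawing $2n$ independent uniform groups and taking the member with the required label from each. Let $S$ contain both members of all these groups, so $|S|\le4n$. Let $u_i$ be $x_i$ with its coordinates in $S$ set to zero.

Condition on the drawn groups, on the labels and vectors of the members of $S$, and on the learner's training randomness. This fixes the output $h$. The revealed entries $s_{ji}$ with $j\in S$ and $i\notin S$ are uniform signs, independent of all labels and of the entries indexed within $S$ or within its complement. Hence the labels outside $S$, together with the entries $s_{ij}$ for $i,j\notin S$, keep their original law.

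Evaluate $h$ once at each $u_i$ with independent coins, and put $T_{ij}=\operatorname{sgn}(h(u_i)-h(u_j))$. The AUC of these values is $(1+Z)/2$, where

$$Z=\frac1{m^2}\sum_{i<j}\frac{y_i-y_j}2\,T_{ij}.$$

At most $(4n+1)m$ positive–negative pairs meet $S$ or lie within one group. Let $J$ be the set of pairs $i<j$ that lie outside $S$ and in different groups.

Write $\mathbb E_0$ for expectation when all $s_{ij}$ with distinct $i,j\notin S$ are replaced by independent uniform signs. Take $(i,j)\in J$. Given the labels, the law of $(u_i,u_j)$ has density $1+y_is_{ij}s_{ji}$ with respect to its law under $\mathbb E_0$. Since $y_i$ and $y_j$ are independent uniform signs,

$$\mathbb E\Big[\frac{y_i-y_j}2\,T_{ij}\Big]=\frac12\,\mathbb E_0[s_{ij}s_{ji}T_{ij}].$$

Under $\mathbb E_0$, the products $s_{ij}s_{ji}$ are independent uniform signs. We now use the argument that a random tournament is far from every ranking (Erdős & Moon, 1965). The vector $(T_{ij})_{(i,j)\in J}$ comes from a weak order. So it lies in a fixed set of at most $(2m)^{2m}$ vectors, each of Euclidean norm at most $\sqrt2\,m$. The sub-Gaussian maximal inequality gives

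$$\sum_{(i,j)\in J}\mathbb E_0[s_{ij}s_{ji}T_{ij}]\le\sqrt{8m^3\ln(2m)}.$$

Therefore

$$\mathbb EZ\le\frac{4n+1}m+\sqrt{\frac{2\ln(2m)}m}\le\frac{5\eta^3}8+\eta.\tag{5}$$

The last step uses $m\ge8n/\eta^3$ and $\eta\ln(16/\eta^3)\le4$.

**Case (a).** Take $m=n\lceil8/\eta^3\rceil$ and $X=[2m]\times\{-1,0,1\}^{2m}$. Let $U$ allow setting at most $4n$ coordinates to zero. Then

$$|U(x)|\le\Big(\frac{2em}{4n}\Big)^{4n}\le\Big(\frac{13}{\eta^3}\Big)^{4n}.$$

By (4), $A_{\rm joint}(c)\ge1-8n/m\ge1-\eta$. Every $u_i$ is a legal perturbation, so (5) gives $\mathbb E\,\mathsf{AUC}(h)\le\frac12+\eta$.

**Case (b).** Let $m$ be the least power of two with $m\ge n\lceil8/\eta^3\rceil$ and $128n\ln(2m)\le\eta m$. Put

$$D=2m+1=O_\eta(n\ln(2n)),\qquad\epsilon^2=16n\ln(2m)\le D.$$

Let $H$ be a Hadamard matrix of order $2m$. Encode $(i,s)$ as $(4\epsilon i,Hs)\in\mathbb R^D$. Let $X$ consist of all $(\tau,p)$ with $|\tau-4\epsilon i|\le\epsilon$ for some $i\in[2m]$. Decode such a point as $(i,H^{-1}p)$, and apply $c$ to the decoded points. Let $U(x)$ be the $\ell_\infty$ ball in $X$ of radius $\epsilon$.

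For every vector $\delta$,

$$\|H^{-1}\delta\|_2=\|\delta\|_2/\sqrt{2m}\le\|\delta\|_\infty.$$

Points with different indices are at least $2\epsilon\ge1$ apart. These two facts show that $c$ is $1$-Lipschitz in each argument. The displayed inequality also shows that a perturbation moves at most $4\epsilon^2$ decoded coordinates by more than $1/2$. Only these can change an off-diagonal clipped entry, and the diagonal entries play no role in (4). Hence $A_{\rm joint}(c)\ge1-8\epsilon^2/m\ge1-\eta$.

Given only $S$, each coordinate of the encoded difference between $x_i$ and $u_i$ is a sum of at most $4n$ independent uniform signs. By Hoeffding's inequality and a union bound, $u_i$ is an illegal perturbation with probability at most $4m\,e^{-\epsilon^2/(8n)}=1/m$. The expected fraction of pairs containing an illegal $u_i$ is thus at most $2/m$. By (5),

$$\mathbb E\,\mathsf{AUC}(h)\le\frac{1+\mathbb EZ}2+\frac2m\le\frac12+\eta.$$

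In both cases the bound is an average over finitely many pairs $(P,Q)$, so it holds for one of them. ∎

### A.6. Proof of Theorem 4

We use two results of Hanneke & Shaeiri (2026). Both hold for any binary class of VC dimension at most $d$ and any perturbation map.

- **Their Theorem 1.** There is a learner such that, for every distribution and every $\delta\in(0,1)$, given $n$ examples, its robust error is with probability at least $1-\delta$ at most
$$R^*+C_0\left(\sqrt{\frac{R^*(d+\ln(1/\delta))}n}+\frac{d+\ln(1/\delta)}n\right).$$
Here $R^*$ is the infimum of the robust error over the class, and $C_0$ is universal.
- **Their realizable leave-one-out lemma.** There is a deterministic symmetric learner $\mathsf{BB}$ that makes at most $60d$ leave-one-out robust errors on every robustly realizable sample. By exchangeability, its expected robust error from $n$ examples of a robustly realizable distribution is at most $60d/(n+1)$.

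We apply them to the class $\{f_h:h\in\mathcal H\}$ on the pair problem. Form independent pairs $(a_i,b_i)$ for $i\le n$, and reserve the other $n$ negative examples for Alg. 1.

**Part (a).** Orient each pair by a fair coin. This gives an i.i.d. sample of the pair problem, whose best robust error is $R^*$ by Prop. 1. Integrating the first result over $\delta$ gives a classifier $\hat f$ with

$$\mathbb E\,R(\hat f)\le R^*+O\big(\sqrt{R^*d/n}+d/n\big).$$

Run Alg. 1 on $c^{\hat f}$ with the reserved examples. By Prop. 1 and Thm. 1, the further loss is at most $2/(n+2)$.

**Part (b).** We need a binary comparator. We adapt the boosting and compression argument of Montasser et al. (2019), checking that it preserves the comparator condition.

Call a binary comparator *right* on $(a,b)$ if it equals $1$ on $U(a)\times U(b)$. Let $I\subseteq[n]$ be a largest set of sample pairs on which a single $f_h$ is right. Then $\mathbb E|I|/n\ge\sup_{\mathcal H}\mathsf{AUC}^>$. If $I$ is empty, take $c=0$.

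Otherwise, let $\mathcal G$ be the finite set of binary comparators $f(u,v)(1-f(v,u))$, where $f$ is the output of $\mathsf{BB}$ on a sequence of $360d$ oriented pairs from $I$. Any distribution on $I$ induces a robustly realizable pair problem, so some such $f$ has robust error at most $1/6$ on it. The corresponding member of $\mathcal G$ is right with probability at least $2/3$.

By the minimax theorem, some distribution on $\mathcal G$ is right on each pair of $I$ with probability at least $2/3$. Draw $T=\lceil18\ln(2n)\rceil$ members from it. By Hoeffding's inequality and a union bound, with positive probability a strict majority of them is right on each pair of $I$. Fix such members, and let $c$ be their pointwise strict majority vote. Two strict majorities intersect, so $c(u,v)+c(v,u)\le1$. Thus $c$ is a binary comparator that is right on all of $I$.

This comparator is described by $K=360dT$ sample indices with their orientations, so there are at most $(2n)^K$ descriptions. For a fixed description, the pairs it does not name are independent of the comparator it defines. Their centered indicators of being right have a sub-Gaussian sum with variance proxy $n/4$. The maximal inequality gives

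$$\mathbb E\Big[\frac{|I|}n-A_{\rm pair}(c)\Big]\le\frac Kn+O\Big(\sqrt{\frac{K\ln(2n)}n}\Big).$$

If $K\le n$, this is $O(\sqrt{d/n}\,\ln(2n))$. Otherwise the claim is trivial for large $C$. Running Alg. 1 on $c$ gives a deterministic score and loses at most $2/(n+2)$ more.

**Optimality.** This is a standard Assouad argument. Let $r=\lceil d/2\rceil$, $X=[2r]$ and $U(x)=\{x\}$, and let $\mathcal H$ contain all scores. A set of pairs shattered by the $f_h$ cannot contain an undirected cycle. So the VC dimension is at most $2r-1\le d$.

Let $Q$ be uniform. For uniform $\theta\in\{\pm1\}^r$ and $\gamma=\sqrt{r/(24n)}$, put

$$P(2i-1)=\frac{1+\gamma\theta_i}{2r},\qquad P(2i)=\frac{1-\gamma\theta_i}{2r}.$$

With $\rho(u)=\mathbb E\,c_h(u,b)\in[0,1]$, every score, randomized or not, satisfies

$$\mathsf{AUC}(h)=\frac12+\frac\gamma{2r}\sum_{i=1}^r\theta_i\big(\rho(2i-1)-\rho(2i)\big).$$

The indicator of the heavier points attains $\frac12+\frac\gamma4$. Two sample laws that differ in one $\theta_i$ have relative entropy at most $3n\gamma^2/r=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. For any learner, each summand therefore has expectation at most $1/4$, and $\mathbb E\,\mathsf{AUC}(\hat h)\le\frac12+\frac\gamma8$. The expected deficit is at least $\gamma/8=\Omega(\sqrt{d/n})$. ∎
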